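# What Knockoffs Can Detect in Nonlinear Regression: Egalitarian Importance and Polynomial-Time Shapley-Knockoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoffs control the False Discovery Rate (FDR) whatever the link between input and output, but explicit results on their power mostly concern linear models. We ask which notion of variable importance they can detect when covariates interact. The answer is neither the total Sobol index (LOCO) nor the Shapley effect. It is the *egalitarian importance*, obtained by sharing the variance of each interaction among its covariates so that the totals are as even as possible.

First, we consider a bounded regression function with additive Gaussian noise and at least $3/q$ relevant covariates, where $q\le1/2$ is the FDR level. For independent or well-conditioned Gaussian inputs, the sample size needed by the best knockoff filter to reach high power lies between the reciprocals of two quantiles of the egalitarian importance, up to dimension-free factors. The lower bound covers every knockoff construction and every statistic, even if the regression function is known. For other inputs, the same bounds hold relative to a given valid sampler.

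Then, we construct *masked Shapley-knockoffs* from a single pre-trained model. Given a valid sampler, they control the FDR exactly, use polynomially many model evaluations, and have statistics that are computed in parallel. In the setting above, with a bounded and accurate model and a fixed target power, they match the upper bound up to one factor $\log p$ and $2/q$ missed covariates. With fully independent knockoffs, by contrast, any black-box statistic can require exponentially many evaluations.

**Keywords:** variable importance, global sensitivity analysis, Shapley effects, knockoffs, false discovery rate, power.

**Notations.** Let $[p]=\{1,\dots,p\}$. We write $X^j$ for a coordinate of $X\in\mathbb R^p$, and $X^A$, $X^{-A}$ for the coordinates inside and outside $A\subset[p]$. Bold letters stack the $n$ observations. The regression function is $m(X)=\mathbb E[y|X]$, and $\widehat m$ is a model trained on independent data, treated as fixed. The set of null covariates is $\mathcal H_0=\{j:y\perp\!\!\!\perp X^j|X^{-j}\}$, and $\mathcal H_1$ is its complement. The operation $\mathrm{swap}(s)$ exchanges the original and knockoff columns indexed by $s$. Finally, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product.

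## 1 Introduction

A fitted model can suggest which covariates matter, for example which genes are involved in a disease. Controlled variable selection turns such suggestions into discoveries whose error rate is guaranteed even if the model is wrong. One would like to know beforehand how important a covariate must be for this step to succeed.

Reyero Lobo (2024) connected variable importance to controlled selection in two ways. That work identifies Conditional Permutation Importance (CPI) with twice LOCO. It also builds a valid knockoff statistic from a pre-trained model by summing loss differences over all swaps of the other covariates. This *Shapley-knockoff* statistic has exponential cost, and its power was left for future work. We determine the sample size needed by the best knockoff filter, in the setting of Section 1.3, and we approach it in polynomial time.

### 1.1 Motivation

**Nonlinear power:** Model-agnostic methods are designed for responses with interactions. Their power analysis should therefore not restrict the order or the form of the interactions.

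**An operational importance:** LOCO and Shapley effects are usually compared through axioms and examples (Verdinelli and Wasserman, 2024). We instead ask which quantity determines the sample size of a procedure.

**Computation:** A usable statistic should query the model polynomially many times and never refit it.

### 1.2 LOCO vs Shapley vs egalitarian importance

CPI assesses one covariate while knowing the true values of all the others. A knockoff statistic may not use this knowledge, because it must be invariant to swaps of the other columns. For each pair of columns, it has to infer from $\mathbf y$ which one is the original. Each discovery thus costs about one bit, and the covariates of an interaction must share the information that this interaction carries.

The following table shows the consequences for $y=X^1\cdots X^k+\epsilon$, with independent uniform signs and standard Gaussian noise. We take $\widehat m=m$, a fixed level $q\le 1/2$ and $k$ large (Example A.1).

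| Procedure | Observations for power 0.9 |
|---|---|
| CPI test with Bonferroni correction | $O(\log p)$ |
| Best knockoff filter | $\Theta(k)$ |
| Masked Shapley-knockoffs | $O(k\log p)$ |
| Shapley-knockoffs with independent knockoffs | $\Omega(2^k)$ |

Here LOCO overstates by a factor $k$ what knockoffs can detect. In Example A.2, Shapley effects understate it by a factor of order $k$. The main results are Theorem 3.4, which gives the sample size, and Theorem 4.3, which gives the polynomial-time procedure.

### 1.3 Setting

We observe $n$ i.i.d. pairs $(X_i,y_i)$ with $\mathbb E[y^2]<\infty$. Throughout, $p\ge2$ and $q\in(0,1/2]$. The following assumption is used only in statements about power.

**Assumption 1 (Gaussian noise).** $y=m(X)+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$.

We describe the knowledge of the input distribution through an auxiliary variable.

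**Assumption 2 (Decoupling variable).** There is a variable $V$ with $V\perp\!\!\!\perp y|X$ such that $X^1,\dots,X^p$ are independent given $V$. We can simulate $X$, $V$ given $X$, and $X$ given $V$.

For independent covariates, we take $V$ constant. More generally, every valid knockoff sampler provides such a variable. Indeed, let $V$ be the list of unordered pairs $\{X^j,\widetilde X^j\}$. By exchangeability, given $V$, the $X^j$ are independent and uniform on their pairs.

We denote by $X'$ a conditionally independent copy of $X$ given $V$. The vector $X^{[s]}$ is $X$ with the coordinates in $s$ replaced by those of $X'$. For $A\subset[p]$, define the group LOCO and its version given $V$:
$$\psi_{\rm LOCO}(A):=\mathbb E\big[\mathbb V(m(X)|X^{-A})\big],\qquad T(A):=\mathbb E\big[\mathbb V(m(X)|V,X^{-A})\big].$$
We always have $T\le\psi_{\rm LOCO}$. A reverse inequality lets us compare one sampler with all the others.

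**Assumption 3 (Comparability).** $\psi_{\rm LOCO}(A)\le\kappa\,T(A)$ for all $A\subset[p]$.

**Lemma 1.1 (Independent and Gaussian inputs).** *Assumptions 2 and 3 hold with $\kappa=1$ for independent covariates with known laws. They hold for $X\sim\mathcal N(\mu,\Sigma)$, with known parameters and $\Sigma\succ0$, with $\kappa$ the condition number of $\Sigma$.*

*Proof.* The first case is immediate. In the second, let $s_0$ be the smallest eigenvalue of $\Sigma$. Write $X=V+\sqrt{s_0}Z$, where $V\sim\mathcal N(\mu,\Sigma-s_0I)$ and $Z\sim\mathcal N(0,I)$ are independent. Then
$$\mathrm{Cov}(X^A|V,X^{-A})=s_0I\succeq\kappa^{-1}\mathrm{Cov}(X^A|X^{-A}).$$
Hence, given $X^{-A}$, the variable $V$ explains at most a fraction $1-1/\kappa$ of the variance of any linear form of $X^A$. For jointly Gaussian vectors, the maximal correlation between square-integrable functions equals the maximal correlation between linear forms (Kolmogorov and Rozanov, 1960). The same bound therefore holds for $m(X)$. We conclude by averaging over $X^{-A}$. □

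For instance, $\Sigma_{i,j}=0.6^{|i-j|}$ gives $\kappa\le16$ in every dimension.

## 2 Related work

### 2.1 Variance-based importance: LOCO and Shapley effects

Under Assumption 2, the operators $\mathsf E_jf=\mathbb E[f|V,X^{-j}]$ are commuting orthogonal projections. They give the orthogonal Hoeffding decomposition (Efron and Stein, 1981):
$$f=\sum_{U\subset[p]}f_U,\qquad f_U=\prod_{j\in U}(I-\mathsf E_j)\prod_{j\notin U}\mathsf E_j\,f .$$
Averaging out a group $A$ removes the interactions that meet it:
$$\mathsf E_Af:=\mathbb E[f|V,X^{-A}]=\sum_{U\cap A=\emptyset}f_U,\qquad T(A)=\sum_{U\cap A\ne\emptyset}\|m_U\|^2. \tag{1}$$

**Definition 2.1 (Weighted Shapley effects).** For positive weights $\lambda_1,\dots,\lambda_p$, let $\lambda(U)=\sum_{l\in U}\lambda_l$ and
$$\mathrm{Sh}^\lambda_j(f):=\sum_{U\ni j}\frac{\lambda_j}{\lambda(U)}\|f_U\|^2 .$$

These are weighted Shapley values (Kalai and Samet, 1987), and $\sum_j\mathrm{Sh}^\lambda_j(f)\le\|f\|^2$. For equal weights and independent inputs, they are the Shapley effects of Owen (2014).

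They can be estimated by Monte Carlo. Draw independent exponential times with rates $\lambda_l$, and let $s$ be the set of covariates that come before $j$. Since $j$ comes first in $U$ with probability $\lambda_j/\lambda(U)$, (1) gives
$$\mathrm{Sh}^\lambda_j(f)=\mathbb E\Big[f(X)\big(f(X^{[s]})-f(X^{[s\cup\{j\}]})\big)\Big]. \tag{2}$$

### 2.2 Knockoff filters and their power

We use the framework of Candès et al. (2018), making side information explicit.

**Definition 2.2 (Knockoff filter).** A knockoff filter consists of a matrix $\widetilde{\mathbf X}$, an auxiliary variable $\omega$ and a statistic $W=w([\mathbf X,\widetilde{\mathbf X}],\mathbf y,\omega)\in\mathbb R^p$ such that, for all $s\subset[p]$:

1. $([\mathbf X,\widetilde{\mathbf X}]_{\mathrm{swap}(s)},\omega)\overset d=([\mathbf X,\widetilde{\mathbf X}],\omega)$;
2. $(\widetilde{\mathbf X},\omega)\perp\!\!\!\perp\mathbf y\,|\,\mathbf X$;
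3. applying $\mathrm{swap}(s)$ to the argument of $w$ changes the sign of $W_j$ for $j\in s$ and leaves the other entries unchanged (flip-sign property).

It selects $\widehat S=\{j:W_j\ge t_q\}$, where $t_q$ is the smallest nonzero $t\in\{|W_j|\}$ such that
$$1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\},$$
and $t_q=\infty$ if there is none. Its *power* is $\mathbb E|\widehat S\cap\mathcal H_1|/|\mathcal H_1|$. It is *based on $V$* if $\omega$ contains variables $V_i$ with $(V_i,X_i)\overset d=(V,X)$.

The variable $\omega$ may contain training data, and the filter may be designed with full knowledge of $m$. A filter whose knockoff rows come from a fixed sampler is based on the unordered pairs of that sampler, since adding them to $\omega$ preserves properties 1 and 2.

Swapping a null column preserves the joint law of $([\mathbf X,\widetilde{\mathbf X}],\omega,\mathbf y)$. The law of $W$ is thus invariant under sign changes of its null entries. This invariance implies $\mathrm{FDR}\le q$ (Barber and Candès, 2015; Candès et al., 2018, Theorem 3.4). We also need a deterministic property of the threshold.

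**Lemma 2.3 (Few sign errors suffice).** *Suppose that $W$ vanishes outside a set $G$ with $|G|\ge2/q$, and that at most $q|G|/3$ indices of $G$ have $W_j\le0$. Then $\widehat S=\{j:W_j>0\}$.*

*Proof.* Let $a$ be the number of such indices. Then $1+(1+q)a\le q|G|/2+q|G|/2$, that is, $1+a\le q(|G|-a)$. The smallest nonzero magnitude is therefore an admissible threshold. □

Liu and Rigollet (2019) and Wang and Janson (2020) analyse the power of specific statistics in linear models. Li and Fithian (2021) bound the power of all fixed-X knockoff filters, and we follow them in granting the analyst knowledge of the truth. Their obstruction, like that of Spector and Janson (2022), comes from correlations, while ours is already present for independent covariates. Katsevich and Ramdas (2022) and Spector and Fithian (2022) establish optimality properties of likelihood-ratio statistics, and the latter view a statistic as a guess of which column is the original. Our results give the resulting sample size for general regression functions and address the cost of the guess.

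### 2.3 Statistics built from a pre-trained model

CPI (Chamma et al., 2023) and the holdout randomization test (Tansey et al., 2022) resample one covariate at a time. Their loss differences lack the flip-sign property, and marginal symmetry alone does not justify the knockoff threshold (Zhang, 2026). The Shapley-knockoffs of Reyero Lobo (2024) restore this property with $2^{p-1}$ terms per covariate. Reyero Lobo et al. (2026) describe the design of knockoff statistics from pre-trained models as an open challenge, and propose a method outside Definition 2.2. We stay within that definition.

### 2.4 Ideas borrowed from other fields

Constraints on every group of senders are characteristic of multiple-access channels (Tse and Hanly, 1998). They also govern the recovery of an unknown support (Jin et al., 2011; Scarlett and Cevher, 2017). Here they persist when $m$ is known, because the flip-sign property creates them.

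The egalitarian allocation is the lexicographically optimal base of Fujishige (1980), and the egalitarian solution of Dutta and Ray (1989). Reaching it through weights draws on Monderer et al. (1992) and on the proportional allocation algorithm of Agrawal et al. (2018). Our masks adapt the multi-scale transmission probabilities of Bar-Yehuda et al. (1992). Leaving some knockoff entries equal to the originals was used for other purposes by Huang and Janson (2020) and Bates et al. (2021).

## 3 First contribution: The importance that knockoffs detect

We define the egalitarian importance in Section 3.1 and prove a limit for all knockoff filters in Section 3.2. Section 3.3 gives the matching sample size, and Section 3.4 compares it with CPI.

### 3.1 Egalitarian importance

**Definition 3.1 (Egalitarian importance).** Under Assumption 2, an *allocation* is a family $a_{U,j}\ge0$, for $j\in U\subset[p]$, such that $\sum_{j\in U}a_{U,j}=\|m_U\|^2$ for every nonempty $U$. The total of covariate $j$ is $\sum_{U\ni j}a_{U,j}$. The egalitarian importance $\phi=(\phi_1,\dots,\phi_p)$ is the vector of totals with the smallest Euclidean norm.

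The vectors of totals form a compact convex set, so $\phi$ exists and is unique. We write $S_\tau=\{j:\phi_j\ge\tau\}$.

**Lemma 3.2 (Level sets).** *For every $\tau\ge0$:*

1. *If $A=\{j:\phi_j\le\tau\}$, then $T(A)=\sum_{j\in A}\phi_j$.*
2. *If $B\subset S_\tau$, then $\ \tau|B|\le\sum_{U\subset S_\tau,\;U\cap B\ne\emptyset}\|m_U\|^2\le T(B)$.*
3. *For every $j$, $\ T(\{j\})/p\le\phi_j\le T(\{j\})$. In particular, $\phi_j=0$ for $j\in\mathcal H_0$.*

*Proof.* Fix an optimal allocation. If $a_{U,j}>0$, then $\phi_j=\min_{l\in U}\phi_l$. Otherwise, moving a small amount from $j$ to a member of $U$ with a smaller total would reduce the norm.

Consequently, an interaction that meets $A$ gives all its variance to $A$, and the others give it nothing. With (1), this proves the first claim. An interaction that gives something to $B$ meets $B$ and lies in $S_\tau$, which proves the second.

In the third claim, the upper bound follows from the definition. The lower bound follows from the first claim with $\tau=\phi_j$, since $T$ is increasing. □

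### 3.2 A limit for every knockoff filter

**Proposition 3.3 (Information constraint).** *Under Assumption 1, consider any input distribution, any knockoff filter and any nonempty $A\subset[p]$. Let $D=n\,\psi_{\rm LOCO}(A)/\sigma^2$. Then*
$$\frac1{|A|}\sum_{j\in A}\mathbb P(W_j>0)\le\frac12+\frac12\sqrt{\frac D{|A|}}, \tag{3}$$
$$\mathbb E|\widehat S|\le17+4(p-|A|)+12D. \tag{4}$$
*If the filter is based on $V$, both bounds hold with $D=nT(A)/\sigma^2$.*

*Proof.* Let $P$ be the law of $([\mathbf X,\widetilde{\mathbf X}],\omega,\mathbf y)$. Define $Q$ by keeping the law of $([\mathbf X,\widetilde{\mathbf X}],\omega)$ and replacing the mean $m(X_i)$ of $y_i$ by $\mathbb E[m(X_i)|X_i^{-A}]$. For a filter based on $V$, use $\mathbb E[m(X_i)|V_i,X_i^{-A}]$ instead. In both cases $\mathrm{KL}(P\|Q)=D/2$. The Donsker–Varadhan inequality gives, for bounded $F$,
$$\mathbb E_P[F]\le D/2+\log\mathbb E_Q[e^F]. \tag{5}$$

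The law $Q$ is invariant under swaps inside $A$. Therefore, under $Q$ and given the magnitudes, the signs of the nonzero $W_j$, $j\in A$, are independent and uniform.

Let $N_+=\#\{j\in A:W_j>0\}$. Hoeffding's lemma gives $\log\mathbb E_Q[e^{t(N_+-|A|/2)}]\le t^2|A|/8$ for $t>0$. Applying (5) and optimising over $t$ yields (3).

For (4), order the nonzero $W_j$, $j\in A$, by decreasing magnitude, breaking ties by index. Start from $Z_0=1$, and multiply by $4/3$ at each positive sign and by $2/3$ at each negative sign. Under $Q$, this is a nonnegative martingale. Its maximum $Z^*$ satisfies $Q(Z^*\ge t)\le1/t$, so $\mathbb E_Q[\sqrt{Z^*}]\le2$. By (5),
$$\mathbb E_P[\log Z^*]\le D+2\log2 .$$

Let $a=|\widehat S\cap A|$. By the definition of $t_q$, at most $q|\widehat S|\le(a+p-|A|)/2$ statistics are below $-t_q$ or equal to it. Evaluating the martingale at the threshold gives
$$\log Z^*\ge a\log\tfrac43-\tfrac12(a+p-|A|)\log\tfrac32\ge0.084\,a-0.203\,(p-|A|).$$
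We take expectations and use $|\widehat S|\le a+p-|A|$. □

Under Assumptions 1–3, take $A=\{j:\kappa n\phi_j\le\sigma^2\}$ in (4) and apply Lemma 3.2. Every knockoff filter then satisfies
$$\mathbb E|\widehat S|\le17+12\sum_{j=1}^p\min\Big(1,\frac{\kappa n\phi_j}{\sigma^2}\Big),$$
the bound being trivial when $A$ is empty.

### 3.3 The sample size of the best knockoff filter

Let $k=|\mathcal H_1|\ge1$, and let $\phi_{(1)}\le\dots\le\phi_{(k)}$ be the egalitarian importances of the non-null covariates.

**Theorem 3.4 (Sample size of knockoffs).** *Under Assumptions 1–3, let $0<\delta\le1/4$.*

1. *If some knockoff filter has power at least $1-\delta$, then*
$$n\,\phi_{(\lceil4\delta k\rceil)}\ge\frac{\sigma^2}{4\kappa}.$$
2. *Suppose that $m$ is bounded and $k\ge3/q$. If*
$$n\,\phi_{(\lceil\delta k/2\rceil)}\ge\big(8\sigma^2+4\|m\|_\infty^2\big)\log\frac6{q\delta},$$
*then a knockoff filter based on $V$, which uses $m$, has power at least $1-\delta$.*

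*Without Assumption 3, the second claim still holds, and the first holds with $\kappa=1$ for all filters based on $V$.*

*Proof.* **Lower bound.** Let $\tau=\phi_{(\lceil4\delta k\rceil)}$ and $A=\{j\in\mathcal H_1:\phi_j\le\tau\}$. Then $|A|\ge4\delta k$. Null covariates have $\phi_j=0$, so Lemma 3.2 gives $T(A)\le\tau|A|$.

On average, the filter misses at most $\delta k\le|A|/4$ covariates of $A$. The left side of (3) is thus at least $3/4$, which forces $D\ge|A|/4$. Since $D\le\kappa n\tau|A|/\sigma^2$, the claim follows. For filters based on $V$, the last part of Proposition 3.3 removes the factor $\kappa$.

**Upper bound.** Let $\tau=\phi_{(\lceil\delta k/2\rceil)}>0$ and $S=S_\tau$. Then $S\subset\mathcal H_1$ and $|S|\ge(1-\delta/2)k\ge2/q$. Take the knockoffs $\widetilde X_i=X_i^{[S]}$.

Among the matrices $\mathbf X^{[s]}$, $s\subset S$, let $\widehat{\mathbf X}$ minimise
$$\mathcal L(s)=\sum_{i=1}^n\big(y_i-m(X_i^{[s]})\big)^2,$$
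with ties broken by the lexicographic order of the matrices. This choice is invariant under swaps. Hence
$$W_j=\mathbb 1\{\widehat{\mathbf X}^j=\mathbf X^j\}-\mathbb 1\{\widehat{\mathbf X}^j=\widetilde{\mathbf X}^j\}$$
has the flip-sign property, and it vanishes outside $S$. Let $\widehat s=\{j\in S:W_j\le0\}$. Then $\widehat{\mathbf X}=\mathbf X^{[\widehat s]}$, so $\mathcal L(\widehat s)\le\mathcal L(\emptyset)$.

Fix $s\subset S$ and put $\Delta=m(X)-m(X^{[s]})$. We have $\mathbb E[\Delta^2]=2T(s)$ and $|\Delta|\le2\|m\|_\infty$. Since $e^{-x}\le1-x/(1+x)$ for $x\ge0$,
$$\mathbb E\big[e^{-\Delta^2/(8\sigma^2)}\big]\le1-\frac{\mathbb E[\Delta^2]}{8\sigma^2+4\|m\|_\infty^2}. \tag{6}$$
Let $\beta=n\tau/(4\sigma^2+2\|m\|_\infty^2)$. Integrating over the Gaussian noise and using $T(s)\ge\tau|s|$ from Lemma 3.2, we obtain
$$\mathbb P(\widehat s=s)\le\mathbb E\big[e^{-(\mathcal L(s)-\mathcal L(\emptyset))/(4\sigma^2)}\big]=\Big(\mathbb E\big[e^{-\Delta^2/(8\sigma^2)}\big]\Big)^n\le e^{-\beta|s|}.$$
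Summing over $s$ gives $\mathbb E[e^{\beta|\widehat s|/2}]\le(1+e^{-\beta/2})^{|S|}$. By Jensen's inequality,
$$\mathbb E|\widehat s|\le\frac2\beta e^{-\beta/2}|S| .$$

If $|\widehat s|\le q|S|/3$, Lemma 2.3 gives $S\setminus\widehat S=\widehat s$. Otherwise $|S|<3|\widehat s|/q$. In both cases $|S\setminus\widehat S|\le3|\widehat s|/q$. As $\beta\ge2\log(6/(q\delta))\ge2$, it follows that $\mathbb E|S\setminus\widehat S|\le\delta k/2$. At most $\delta k/2$ other non-null covariates lie outside $S$. □

Neither bound involves $p$ or the order of the interactions. When $\kappa$ and $\|m\|_\infty/\sigma$ are bounded and the two quantiles have the same order $\phi_*$, the optimal sample size is of order $\sigma^2/\phi_*$ for fixed $q$ and $\delta$.

### 3.4 CPI vs knockoffs

CPI is not subject to this sharing of information. Let $\widetilde X_i^{(j)}$ be $X_i$ with coordinate $j$ redrawn given $X_i^{-j}$. Following the likelihood-ratio e-values of Grünwald et al. (2024), define
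$$d_{ij}=\big(y_i-\widehat m(\widetilde X_i^{(j)})\big)^2-\big(y_i-\widehat m(X_i)\big)^2,\qquad E_j=\prod_{i=1}^n\frac2{1+e^{-d_{ij}/(2\sigma^2)}}.$$

**Proposition 3.5 (CPI detects LOCO).** *With exact conditional sampling, selecting $\{j:E_j\ge p/q\}$ controls the family-wise error rate at level $q$. Under Assumption 1, if $\widehat m=m$ is bounded, covariate $j$ is missed with probability at most*
$$\sqrt{p/q}\,\exp\Big(-\frac{n\,\psi_{\rm LOCO}(\{j\})}{64\sigma^2+32\|m\|_\infty^2}\Big).$$

*Proof.* For a null $j$, the variable $d_{ij}$ is symmetric, so each factor of $E_j$ has mean one. Markov's inequality and a union bound give the first claim.

For the second, let $\rho=e^{-d_{1j}/(2\sigma^2)}$ and $\bar\rho=(1+\rho)/2$. Both have mean one, and $|1-\sqrt{\bar\rho}|\ge|1-\sqrt\rho|/4$. Thus
$$1-\mathbb E\sqrt{\bar\rho}=\tfrac12\mathbb E\big[(1-\sqrt{\bar\rho})^2\big]\ge\tfrac1{16}\big(1-\mathbb E\sqrt\rho\big).$$
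Moreover, $\mathbb E\sqrt\rho=\mathbb E[e^{-\Delta^2/(8\sigma^2)}]$, where $\Delta=m(X)-m(\widetilde X^{(j)})$ satisfies $\mathbb E[\Delta^2]=2\psi_{\rm LOCO}(\{j\})$. We conclude with (6) and Markov's inequality applied to $E_j^{-1/2}$. □

## 4 Second contribution: Masked Shapley-knockoffs

The filter of Theorem 3.4 uses the true $m$ and searches over exponentially many swaps. Section 4.1 shows that changing the statistic alone cannot remove this cost. Section 4.2 therefore changes the knockoffs too, and Section 4.3 proves the guarantees.

### 4.1 Independent knockoffs can require exponential time

For independent covariates, the usual knockoff is an independent copy. In the next statement, a labelled training point counts as one evaluation of $m$.

**Proposition 4.1 (Black-box lower bound).** *Let $X$ be uniform on $\{\pm1\}^p$ and let $\widetilde X$ be an independent copy. Draw $m:\{\pm1\}^p\to\{\pm1\}$ uniformly at random, and let Assumption 1 hold given $m$. Suppose that $W$ has the flip-sign property and is computed by a possibly randomized algorithm that accesses $m$ only through at most $N$ evaluations. Then*
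$$\mathbb P(\widehat S\ne\emptyset)\le q+Nn(3/4)^p+n^22^{-p}.$$
*Yet, with $V$ constant, every $\phi_j$ is at least $1/(4p)$ with probability at least $1-p\exp(-2^{p-4})$.*

*Proof.* Let $s$ be a uniform random subset of $[p]$, and let $\mathbf Z=[\mathbf X,\widetilde{\mathbf X}]_{\mathrm{swap}(s)}$. Then $\mathbf Z$ is independent of $s$. We obtain $W$ by running the algorithm on $(\mathbf Z,\mathbf y)$ and changing the signs in $s$.

Draw independently a uniform function $m_0$ and uniform signs $\zeta_1,\dots,\zeta_n$. Define $m$ from $m_0$ by setting $m(X_i)=\zeta_i$, using the first occurrence of a repeated row. Then $m$ is uniform and independent of the design.

Consider the run on $\mathbf Z$ with the function $m_0$ and the outputs $\zeta_i+\epsilon_i$. This run is independent of $s$. After the sign changes in $s$, its statistic has independent uniform signs, so it yields a selection with probability at most $q$.

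The two runs coincide unless two rows of $\mathbf X$ are equal or this run evaluates $m_0$ at some $X_i$. The first event has probability at most $n^22^{-p}$. Given $\mathbf Z$, the row $X_i$ is uniform on $2^{d_i}$ points, where $d_i$ is the Hamming distance between $X_i$ and $\widetilde X_i$. Since $\mathbb E[2^{-d_i}]=(3/4)^p$, the second event has probability at most $Nn(3/4)^p$.

Finally, $T(\{j\})$ is the fraction of the $2^{p-1}$ edges in direction $j$ along which $m$ changes. By Hoeffding's inequality, it is below $1/4$ with probability at most $\exp(-2^{p-4})$. Lemma 3.2 concludes. □

### 4.2 Construction

In each row, we use knockoff values only inside a random *mask*. An interaction that meets the mask at a single covariate gives information on that covariate without any search over swaps. We choose the masks so that this information is shared according to weighted Shapley effects. The weights are tuned to approach the egalitarian allocation.

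The inputs are a model with $|\widehat m|\le K$, a target importance $\tau>0$ and a tolerance $\delta\in(0,1)$. Set
$$h=\lceil\log_2p\rceil,\quad J=\lceil\log_2(2/\delta)\rceil,\quad R=hJ+1,\quad\Lambda=\log(8p2^R),\quad\theta=\tau/24 .$$
Thus $\Lambda=O(\log p\,\log(2/\delta))$. Let $N=\lceil32K^4\theta^{-2}\log(8p(pR+1)/\delta)\rceil$.

**Definition 4.2 (Masked Shapley-knockoffs).**

**Step 1: weights.** Start with all $\lambda_j=1$. In each round, estimate every $\mathrm{Sh}_j^\lambda(\widehat m)$ from $N$ fresh simulations of (2). Double every $\lambda_j<2^R$ whose estimate is below $\theta$. Stop when no weight changes. Let $G$ be the set of covariates whose last estimate is at least $\theta$.

**Step 2: knockoffs.** Independently for each row $i$:

- Draw $V_i$ given $X_i$. Given $V_i$, draw independent copies $X_i'$ and $X''_{i,1},\dots,X''_{i,n}$ of the input.
- Draw $r_i$ with density $1/(\Lambda r)$ on $[1/(4p2^R),\,2]$.
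- Include each $j$ in the mask $M_i$ independently with probability $1-e^{-r_i\lambda_j}$.
- Set $\widetilde X_i=X_i^{[M_i]}$.

**Step 3: statistics.** For $j\in M_i$, let $g_{ij}(x)$ be the average over $t\le n$ of $\widehat m(z_t)$. Here $z_t$ equals $x$ at coordinate $j$, equals $X''_{i,t}$ on $M_i\setminus\{j\}$, and equals $X_i$ outside $M_i$. With $\gamma_{ij}=r_i\lambda_j/(e^{r_i\lambda_j}-1)\le1$, set
$$W_j=\mathbb 1\{j\in G\}\sum_{i:\,j\in M_i}\gamma_{ij}\,y_i\,\big(g_{ij}(X_i^j)-g_{ij}(\widetilde X_i^j)\big),$$
and apply the knockoff threshold.

Step 1 uses no observed data and stops after at most $pR+1$ rounds. The $p$ statistics of Step 3 can be computed in parallel. The procedure makes $O(p^2RN+pn^2)$ evaluations of $\widehat m$. Under condition (7) below, this is polynomial in $n$, $p$ and $\log(1/\delta)$.

### 4.3 FDR control and power

Recall that $S_\tau$ is defined from the true regression function. Let $\mathcal E=\|\widehat m-m\|^2$ be the excess risk of the model.

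**Theorem 4.3 (Guarantees of masked Shapley-knockoffs).** *Under Assumption 2, and with $|\widehat m|\le K$, Definition 4.2 gives a knockoff filter based on $V$. It therefore controls the FDR at level $q$ for every conditional law of $y$, however inaccurate $\widehat m$ is.*

*Suppose moreover that $\mathbb E[e^{|y|/K}|X]\le2$ almost surely, and that*
$$n\tau\ge6144\,K^2\Lambda\log\frac{16}{q\delta}. \tag{7}$$
*Then*
$$\mathbb E|S_\tau\setminus\widehat S|\le\delta|S_\tau|+\frac2q+\frac{1600\,\mathcal E}{q\,\tau}. \tag{8}$$

*Proof.* **Validity.** Let $\omega$ contain the output of Step 1, the variables $V_i,r_i,M_i,X''_{i,t}$, and the entries of $\mathbf X$ outside the masks. Given $\omega$, the masked entries of $\mathbf X$ and $\widetilde{\mathbf X}$ are independent, and $X_i^j$ has the same law as $\widetilde X_i^j$. The other entries of the two matrices coincide. This gives property 1 of Definition 2.2. Property 2 holds because Steps 1 and 2 do not use $\mathbf y$. The functions $g_{ij}$ depend only on $\omega$, which gives property 3.

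**The weights leave few covariates of $S_\tau$ outside $G$.** The variable averaged in (2) is bounded by $2K^2$, and Step 1 computes at most $p(pR+1)$ estimates. By Hoeffding's inequality, with probability at least $1-\delta/4$, all of them have error at most $\theta/2$. From now on, we condition on such an outcome of Step 1.

Let $c_j=\mathrm{Sh}_j^\lambda(\widehat m)$ for the final weights. Then:

- if $j\in G$, we have $c_j\ge\theta/2$;
- if $j\notin G$, we have $\lambda_j=2^R$;
- if $\lambda_j>1$, we have $c_j\le3\theta$.

For the last point, the effect of $j$ was at most $3\theta/2$ just before its last doubling. It at most doubled in that round and could only decrease afterwards.

For $0\le t\le J$, let $B_t=\{j\in S_\tau:\lambda_j\ge2^{th+1}\}$. Take $t\ge1$ and an interaction $U\subset S_\tau$ that meets $B_t$. Then
$$\lambda(U\setminus B_{t-1})\le p\,2^{(t-1)h+1}\le2^{th+1}\le\lambda(U\cap B_{t-1}).$$
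So $B_{t-1}$ carries at least half of the weight of $U$. By Lemma 3.2 and $\|m_U\|^2\le2\|\widehat m_U\|^2+2\|(\widehat m-m)_U\|^2$,
$$\frac\tau2|B_t|\le\sum_{j\in B_{t-1}}\mathrm{Sh}_j^\lambda(m)\le2\sum_{j\in B_{t-1}}c_j+2\mathcal E\le\frac\tau4|B_{t-1}|+2\mathcal E .$$
Thus $|B_t|\le|B_{t-1}|/2+4\mathcal E/\tau$. Since $S_\tau\setminus G\subset B_J$, iterating gives
$$|S_\tau\setminus G|\le\frac\delta2|S_\tau|+\frac{8\mathcal E}\tau . \tag{9}$$

**The masks reproduce the weighted Shapley effects.** We drop the row index. For $j\in U$,
$$\mathbb P\big(M\cap U=\{j\}\,\big|\,r\big)=(e^{r\lambda_j}-1)\,e^{-r\lambda(U)}.$$
Since $1\le\lambda(U)\le p2^R$ and $e^{-1/4}-e^{-2}>1/2$, it follows that
$$\pi_{U,j}:=\mathbb E\big[\gamma_j\mathbb 1\{M\cap U=\{j\}\}\big]=\frac{\lambda_j}\Lambda\int_{1/(4p2^R)}^2e^{-r\lambda(U)}\,dr\in\Big[\frac{\lambda_j}{2\Lambda\lambda(U)},\,\frac{\lambda_j}{\Lambda\lambda(U)}\Big].$$
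Define $\langle f,f'\rangle_j=\sum_{U\ni j}\pi_{U,j}\langle f_U,f'_U\rangle$, with associated seminorm $\|\cdot\|_j$, and put $s_j=\|\widehat m\|_j^2$. Then
$$s_j\ge\frac{c_j}{2\Lambda}\ge\frac\tau{96\Lambda}\quad\text{for }j\in G,\qquad\sum_j\|\widehat m-m\|_j^2\le\frac{\mathcal E}\Lambda . \tag{10}$$
Call $j\in G$ *misfitted* if $\|\widehat m-m\|_j^2>s_j/4$. By (10), at most $b:=384\,\mathcal E/\tau$ covariates are misfitted. For the other $j\in G$, the Cauchy–Schwarz inequality gives $\langle m,\widehat m\rangle_j\ge s_j/2$.

**The other covariates of $G$ usually have a positive sign.** Fix $j\in G$ not misfitted. The statistic $W_j$ is a sum of $n$ i.i.d. copies of $\xi=\gamma_j\,y\,\Delta$, where
$$\Delta=\mathbb 1\{j\in M\}\big(g_j(X^j)-g_j(X'^j)\big).$$
Fix $(r,M)$ with $j\in M$, and let $f=\mathsf E_{M\setminus\{j\}}\widehat m$. Given also $(V,X,X')$, the variable $\Delta$ has mean $f(V,X)-f(V,X^{[\{j\}]})$ and variance at most $4K^2/n$.

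This mean has second moment $2\|f-\mathsf E_jf\|^2$. Its conditional expectation given $(V,X)$ is
$$f-\mathsf E_jf=\sum_{U:\,U\cap M=\{j\}}\widehat m_U .$$
Given $X$, the output $y$ is independent of all simulated variables. Averaging over $(r,M)$ therefore gives
$$\mathbb E[\xi]=\langle m,\widehat m\rangle_j\ge\frac{s_j}2,\qquad\mathbb E[\gamma_j\Delta^2]\le2s_j+\frac{4K^2}n .$$

We have $\gamma_j\le1$, $|\Delta|\le2K$ and $\mathbb E[|y|^l\,|X]\le l!K^l$. Hence, for every integer $l\ge2$,
$$n\,\mathbb E|\xi|^l\le\frac{l!}2\,v\,c^{\,l-2},\qquad v=4nK^2s_j+8K^4,\quad c=2K^2 .$$
Under this condition, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that
$$\mathbb P\big(W_j\le\mathbb E[W_j]-\sqrt{2vL}-cL\big)\le e^{-L}\quad\text{for all }L>0.$$

Let $x=ns_j/K^2$ and $L=x/64$. By (7) and (10), $L\ge\log(16/(q\delta))$, and in particular $x\ge16$. Thus
$$\sqrt{2vL}+cL\le K^2\Big(\frac{3x}8+\frac x{32}\Big)<\frac{ns_j}2\le\mathbb E[W_j].$$
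We conclude that $\mathbb P(W_j\le0)\le\eta:=q\delta/16$.

**The threshold.** If $|G|<2/q$, fewer than $2/q$ covariates of $G$ are missed. Otherwise, let $a=\#\{j\in G:W_j\le0\}$, so that $\mathbb E[a]\le\eta|G|+b$. Lemma 2.3 and Markov's inequality give
$$\mathbb E|(S_\tau\cap G)\setminus\widehat S|\le\eta|S_\tau|+b+|S_\tau\cap G|\,\frac{3(\eta|G|+b)}{q|G|}\le\frac4q\big(\eta|S_\tau|+b\big).$$
The right side equals $\delta|S_\tau|/4+1536\,\mathcal E/(q\tau)$. Adding (9), and $\delta|S_\tau|/4$ for the event that Step 1 fails, proves (8). □

**Comparison with the lower bound.** Under Assumption 1, the moment condition holds with $K=2(\|m\|_\infty+\sigma)$. For bounded $\|m\|_\infty/\sigma$ and fixed $q$ and $\delta$, condition (7) reads $n\tau\gtrsim\sigma^2\log p$. This is one factor $\log p$ above the scale of Theorem 3.4. The model need not be accurate on each covariate. It suffices that its excess risk be small compared with $q\tau|S_\tau|$.

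**Unbounded regression functions.** For any square-integrable output, one can clip $y$ to $[-K,K]$ in Step 3. The moment bounds $\mathbb E[|y|^l|X]\le l!K^l$ then hold for the clipped output, and its regression function is within $\|(|y|-K)_+\|$ of $m$. The same proof gives (8) with $\mathcal E=(\|\widehat m-m\|+\|(|y|-K)_+\|)^2$. Sub-Gaussian outputs are thus covered at an additional logarithmic cost.

## 5 Conclusion / Perspectives

### 5.1 Conclusions

Different selection procedures detect different importance measures. With Gaussian noise and a bounded signal, CPI with an exact model and sampler detects LOCO. A knockoff filter must share the variance of each interaction among its covariates. For independent or well-conditioned Gaussian inputs, its best sample size is governed by the egalitarian importance.

Weighted Shapley effects provide a way to approach this limit in polynomial time. They are implemented by knockoffs that are deliberately close to the data. This departs from the usual aim of making knockoffs as different from the originals as possible, and Proposition 4.1 shows that independent copies do not suffice for black-box statistics.

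### 5.2 Perspectives

Several gaps remain. The two bounds of Theorem 3.4 involve different quantiles, and they separate when $\|m\|_\infty/\sigma$ or $\kappa$ is large. At high signal-to-noise ratio, conditional mutual information should probably replace the variance. We do not know whether the factor $\log p$ in Theorem 4.3 is necessary in polynomial time.

The lower bounds concern Definition 2.2, and do not address procedures that aggregate several knockoff draws or recalibrate the filter. The input distribution is assumed known. Finally, we have not optimised the constants or the simulation sizes, and we have not evaluated the procedure numerically.

## A Two explicit examples

In both examples, $X$ is uniform on $\{\pm1\}^p$, $V$ is constant, $\sigma=1$ and $k$ is large compared with $1/q$.

**Example A.1 (One interaction).** Let $m(X)=X^1\cdots X^k$. For $j\le k$, we have $\psi_{\rm LOCO}(\{j\})=1$ and $\phi_j=1/k$. Proposition 3.5, Theorem 3.4 and Theorem 4.3 give the first three rows of the table in Section 1.2.

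For the last row, take $\widehat m=m$ and independent knockoffs. Since $m^2=1$, the Shapley-knockoff statistic of Reyero Lobo (2024), summed over observations, is proportional to
$$\sum_{i=1}^ny_i\,(X_i^j-\widetilde X_i^j)\prod_{l\le k,\;l\ne j}(X_i^l+\widetilde X_i^l).$$
Each term is nonzero with probability $2^{-k}$. The power is therefore at most $n2^{-k}$.

**Example A.2 (Effects with a common modifier).** Let
$$m(X)=\frac1{\sqrt k}\,X^1\cdots X^k\,\big(X^{k+1}+\dots+X^{2k}\big).$$
There are $k$ interactions, each of size $k+1$ and variance $1/k$. For $k<j\le2k$, the Shapley effect is $1/(k(k+1))$.

Give half of each interaction to its own covariate $j>k$, and share the other half equally among the first $k$ covariates. All $2k$ totals are then equal, so $\phi_j=1/(2k)$ for $j\le2k$. The output is sub-Gaussian uniformly in $k$. With the output and the model $m$ clipped, Theorem 4.3 gives high power from a number of observations of order $k$, up to logarithmic factors. The Shapley effects would suggest order $k^2$.
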